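\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{When Does a Good Internal Representation Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Representation learning assumes that an environment of related tasks {\em has} a good internal representation: a fixed preprocessing of the input after which each task is solved by an output function from a class of small capacity. This paper examines that assumption for {\em template environments}, in which the positive examples of a task lie within distance $1$ of an unknown template and the negative examples lie at distance at least $C$. For $C>3$ every such task can be learnt without error from one positive example.

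Suppose that, for a norm on $\R^D$, arbitrary representations with output classes of VC dimension $d$ achieve average error $1/3$ in all template environments. It is proved that $O(\log 1/\ep)$ random binary features and a {\em single threshold unit} then achieve error $\ep$ once the gap $C$ is widened to $O(Cd^2\log(CdD))$, and that the norm embeds linearly into $\ell_{3/4}$ with distortion of the same order. Conversely, an embedding yields a representation. Thus the existence of a representation is characterised geometrically, up to a polynomial in $d$ and a logarithm. This extends the equivalence between sketching and embedding from finite output classes to all classes of bounded VC dimension or pseudo-dimension.

A sharp bound is proved for the maximum norm. One example suffices to learn each task, yet no representation beats guessing by a constant unless the output class has capacity $\Omega(D)$.
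\end{abstract}

\section{Introduction}

A learner that meets many related tasks can try to acquire its bias from the tasks themselves. Baxter \cite{B95} made this precise by writing every hypothesis as $g\circ f$, where the {\em internal representation} $f$ is shared by all tasks and the {\em output function} $g$ is chosen for each task from a class $\G$. Once a good $f$ is known, the number of examples needed for a new task depends only on the capacity of $\G$. That paper and the theory that followed it \cite{B00,MPR,ABB} bound the data needed to find the best $f$ in a given family. They leave aside a prior question: whether {\em any} $f$ is good enough to be used with a small $\G$.

It is tempting to answer that one is whenever the tasks can be learnt from few examples. Baxter observed that people can recognise a face after seeing it once, so that if brains use his mechanism then $\G$ must be very small for faces. Consider the simplest model of such a task. There is an unknown template $t\in\R^D$. Images of the face satisfy $\|x-t\|\le1$ and other images satisfy $\|x-t\|\ge C$. If $C>3$ then one positive example $x_1$ is enough, whatever the norm: accept $x$ when $\|x-x_1\|\le2$ (compare \cite{ALMW}). However, this learner stores an entire image, and the capacity of its hypothesis space grows with $D$. For the Euclidean norm a random projection removes the dependence on $D$ \cite{AV}. For which norms can some representation do the same?

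Two lines of earlier work come close to this question. Alon, Hanneke, Holzman and Moran \cite{AHHM} found easily learnt partial concept classes all of whose completions have infinite VC dimension. Bourneuf, Kiladjian and Thomass\'e \cite{BKT} proved that halfspaces with a margin have no completions of bounded VC dimension. These results forbid errors altogether, whereas a representation need only be accurate on average. Random projection shows that the distinction matters.

The second line is due to Andoni, Krauthgamer and Razenshteyn \cite{AKR}. They proved that a norm whose near and far pairs can be told apart from $s$-bit sketches embeds linearly into $\ell_{3/4}$ with distortion $O(sC)$. In the present language this concerns output classes with $2^s$ members. It does not cover even one threshold unit with real weights. Sauer's lemma turns VC dimension $d$ into a bound of at least $dD$ bits, for which the conclusion is empty. VC dimension and bits are known to be comparable when the task and the input are independent \cite{KNR}, but in a template environment they are highly dependent.

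This paper shows that, for this problem, VC dimension $d$ is worth no more than about $d^2\log D$ bits. No restriction is placed on the size, form or computability of $f$. The framework is set out in section \ref{frame} and the theorems are stated in section \ref{cond}. Section \ref{ex} applies them to $\ell_p$ norms, the trace norm and an environment whose negative examples are pure noise. The proofs are in the appendices.

\section{Mathematical framework}
\label{frame}

The framework is that of \cite{B95}, with outcomes in $\{0,1\}$, actions in $[0,1]$ and the absolute loss. A {\em task} is a probability measure $P$ on $X\times\{0,1\}$, and an {\em environment} is a probability measure $Q$ on tasks. Both are taken to have finite support. Given a representation $f\colon X\to V$ and a class $\G$ of output functions $V\to[0,1]$, the {\em true loss} of $f$ is
\[
E^*_\G(f,Q)=\E_{P\sim Q}\ \inf_{g\in\G}\ \E_{(x,y)\sim P}\,|y-g(f(x))|.
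\]
The set $V$ is arbitrary, and $f$ and $\G$ may both depend on $Q$. A lower bound on the true loss therefore applies however many tasks are available for training. Throughout, $K,K_1,K_2$ and $c$ denote positive absolute constants.

\begin{defn}
A class of functions into $[0,1]$ has {\em exponent} $d\ge1$ if, for every finitely supported probability measure $P$ on its domain and every $0<\ep\le1$, it is covered by at most $(2/\ep)^d$ balls of radius $\ep$ in $L^1(P)$.
\end{defn}

This is a polynomial bound on the $\ep$-capacity used in \cite{B95}. The centres of the balls can be taken to be $[0,1]$-valued. The exponent is inherited by subclasses and by $\G\circ f$. A class with at most $2^d$ members has exponent $d$. A class of VC dimension or pseudo-dimension $p\ge1$ has covering numbers at most $e(p+1)(2e/\ep)^p$ \cite{H95}, so it has exponent $5p$. In particular, ReLU networks with $W$ unrestricted real weights and $L$ layers have exponent $O(WL\log W)$ \cite{BHLM}.

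The {\em Rademacher complexity} of $\G$ is
\[
\Rad_k(\G)=\sup_{v_1,\dots,v_k\in V}\E\sup_{g\in\G}\frac1k\sum_{i=1}^k\ep_ig(v_i),
\]
where the $\ep_i$ are independent random signs. Exponent $d$ gives $L^2$ covering numbers at most $(2/\ep^2)^d$, so Dudley's entropy bound \cite{Dud} yields
\begin{equation}
\label{dudley}
\Rad_k(\G)\le K\sqrt{d/k}.
\end{equation}

Two elementary facts connect learning from few examples with small output classes. Suppose some deterministic learner has expected loss $\ep$ in $Q$ after $m$ examples. Taking $f$ to be the identity and $\G$ to be the set of all its possible outputs gives
\begin{equation}
\label{table}
E^*_\G(f,Q)\le\ep\quad\text{with exponent}\quad m\log_2(2|X|).
\end{equation}
If all tasks have the same input distribution then exponent $m$ suffices (compare \cite{BI}). Indeed the $m$ training inputs are then independent of the task, so they can be fixed at their best values, which leaves $2^m$ possible outputs. The question is therefore interesting only when the input distribution varies with the task, as it does for faces and characters.

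\begin{defn}
Fix a norm on $\R^D$ and a {\em gap} $C\ge2$. A {\em template task} is a task for which there is a $t\in\R^D$ such that $\|x-t\|\le1$ for every positive example and $\|x-t\|\ge C$ for every negative example. A {\em template environment} is any environment of template tasks.
\end{defn}

\section{Conditions for a good representation to exist}
\label{cond}

\subsection{An environment without a representation}

Let $X=\Z_5^D$, the images with $D$ pixels and five cyclically ordered shades. The environment $Q_5$ has one task for each $t\in X$, and $t$ is uniform. A positive example is $t+u$, with $u$ uniform on $\{0,1\}^D$. A negative example is formed in the same way, except that one uniformly chosen coordinate of $u$ is replaced by $3$. The two labels are equally likely.

\begin{thm}
\label{thm1}
Every task of $Q_5$ can be learnt without error from one positive example. Nevertheless, for every representation $f$ and every output class $\G$,
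\[
E^*_\G(f,Q_5)+2\Rad_D(\G)\ge\frac12 .
\]
In particular, if $\G$ has exponent $d$ then $E^*_\G(f,Q_5)\ge\frac12-K\sqrt{d/D}$.
\end{thm}
\begin{proof} See appendix \ref{pf1}. \end{proof}

Since $\log|X|=O(D)$, no representation improves by more than a constant factor on \eqref{table}, in which the output functions are indexed by raw training sets. The first inequality also covers output classes that are controlled by a norm or a margin, in any number of dimensions.

The theorem is about capacity. It does not say that a learner with a large output class must fail, and the one-example learner shows otherwise. It says that the bias of that learner cannot be expressed, even approximately, as a small hypothesis space.

\subsection{Homogeneous environments}

Theorem \ref{thm1} exploits the geometry of the cube. The next theorem applies to any noise that is a sum of many independent disturbances.

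\begin{defn}
Let $X$ be a finite abelian group, let $\mu$ and $\nu$ be probability measures on $X$ with $\mu$ symmetric, and let $j\ge1$. Let $S$ be a sum of $2j$ independent draws from $\mu$, and let $v\sim\nu$ be independent of $S$. The {\em homogeneous environment} $Q(\mu,\nu,j)$ has one task for each $t\in X$, with $t$ uniform. Its examples are $(t+S,1)$ and $(t+S+v,0)$, with probability one half each.
\end{defn}

For a character $\chi$ of $X$ write $\hat\mu(\chi)=\E_{u\sim\mu}\chi(u)$, and similarly for $\nu$. Note that $\hat\mu$ is real.

\begin{thm}
\label{thm2}
Suppose $E^*_\G(f,Q(\mu,\nu,j))\le\frac12-\gamma$, where $\gamma>0$ and $\G$ has exponent $d$. Then $X$ has a character $\chi$ such that $1-\re\hat\nu(\chi)\ge\gamma^2/4$ and
\[
1-\hat\mu(\chi)^2\ \le\ \frac{Kd^2}{\gamma^2j}\,\ln\left(\frac{4j\ln|X|}{\gamma}\right)\bigl(1-\re\hat\nu(\chi)\bigr).
\]
\end{thm}
\begin{proof} See appendix \ref{pf2}. \end{proof}

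So when $j$ is large, the success of any representation implies that {\em a single sinusoid} responds to the difference $v$ while almost ignoring each disturbance. The size of $X$ enters only through $\ln\ln|X|$, whereas counting hypotheses would give $\ln|X|$. This exponential saving is what makes the theorem useful for norms.

\subsection{Arbitrary norms}

For a norm on $\R^D$, let $d(C)$ be the least integer $d\ge1$ such that every template environment $Q$ with gap $C$ admits an $f$, and a $\G$ of exponent $d$, with $E^*_\G(f,Q)\le1/3$.

\begin{thm}
\label{thm3}
Suppose $d(C)\le d$, and put $C'=KCd^2\ln(CdD)$. There is a random function $b\colon\R^D\to\{\pm1\}$ such that
\begin{equation}
\label{bit}
\Pr\{b(x)\ne b(x')\}\quad
\begin{cases}
\le 1/128&\text{if }\|x-x'\|\le1,\\
\ge 1/64&\text{if }\|x-x'\|\ge C'.
\end{cases}
\end{equation}
Let $f$ consist of $k=\lceil K\ln(1/\ep)\rceil$ independent copies of $b$, and let $\G$ be the linear threshold functions on $\{\pm1\}^k$. Then $\E_f\,E^*_\G(f,Q)\le\ep$ for every template environment $Q$ with gap $C'$.
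\end{thm}
\begin{proof} See appendix \ref{pf3}. \end{proof}

The hypothesis allows deep output networks, weights of unlimited precision, and a different representation for every environment. The conclusion uses one threshold unit and a representation drawn without seeing any task. All of the extra freedom is worth at most a factor $O(d^2\ln(CdD))$ in the gap.

Let $\Delta$ be the {\em distortion} of the norm in $\ell_{3/4}$: the infimum of those $\Delta'$ for which some linear map $T$ satisfies $\|x\|/\Delta'\le\|Tx\|_{3/4}\le\|x\|$ for all $x$.

\begin{cor}
\label{cor}
For every norm on $\R^D$ and every $C\ge2$,
\[
\Delta\le KC\,d(C)^2\ln\bigl(C\,d(C)\,D\bigr),\qquad\text{and}\qquad d(K\Delta)\le K.
\]
\end{cor}
\begin{proof} See appendix \ref{pfcor}. \end{proof}

In particular, a family of norms has representations whose gap and capacity are polylogarithmic in $D$ {\em if and only if} it embeds into $\ell_{3/4}$ with polylogarithmic distortion. It is left open whether the square and the logarithm can be removed.

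\section{Examples}
\label{ex}

\subsection{The $\ell_p$ norms}

For $1\le p\le2$, stable random variables embed $\ell_p^D$ into $\ell_{3/4}$ with bounded distortion, so a constant gap and constant capacity suffice. For $2<p\le\infty$ the argument of theorem \ref{thm1} gives
\begin{equation}
\label{lp}
d(C)\ge cD^{1-2/p}/C^2,
\end{equation}
as shown in appendix \ref{pf1}. For fixed $C$ this is, up to logarithms, the number of bits needed to sketch $\ell_p^D$ \cite{BJKS,IW}. For $p=\infty$ the order $D$ is attained, because cubes have VC dimension at most $2D$.

\subsection{The trace norm}

For the trace norm on $k\times k$ matrices, $\Delta\ge c\sqrt k$. This is standard (compare \cite{AKR}), and can be seen as follows. Let $a,b$ be independent standard Gaussian vectors and $W$ a standard Gaussian matrix. Put $p=3/4$ and $c_p=\E|N(0,1)|^p$. For every matrix $\xi$, concavity of $s\mapsto s^{p/2}$ gives
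\[
\E|a^\top\xi b|^p=c_p\E\|\xi b\|_2^p\ge c_p^2\|\xi\|_F^p=c_p\E|\langle\xi,W\rangle|^p.
\]
Summing over the coordinates of an embedding gives $\Delta^p\,\E\|ab^\top\|^p\ge c_p\E\|W\|^p$. Now $\E\|ab^\top\|^p\le k^p$, while $\|W\|\ge\|W\|_F^2/\|W\|_{\rm op}\ge ck^{3/2}$ with constant probability.

By corollary \ref{cor}, for every fixed gap, $d(C)=\Omega(k^{1/4}/\sqrt{\ln k})$.

\subsection{Negative examples that are pure noise}

The negative examples in theorem \ref{thm1} differ from positive ones in a single pixel. Theorem \ref{thm2} shows that such closeness is not needed. Let $X=\Z_2^D$ with $D$ large, let $\nu$ be uniform, and put $j=\lfloor D/100\rfloor$. Let $\mu$ be uniform on a list of $8D$ vectors such that $|\hat\mu(\chi)|\le1/2$ for all $\chi\ne1$. A random list has this property, by Hoeffding's inequality and a union bound.

Given one positive example $x_1$, accept $x$ if $x-x_1$ is a sum of at most $4j$ listed vectors. There are at most $(200e)^{D/25}\le2^{D/2}$ such sums, so this rule has error at most $2^{-D/2}$. Yet by theorem \ref{thm2}, true loss $1/3$ requires exponent $d\ge c\sqrt{D/\ln D}$.

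\appendix
\section{Proofs of the theorems}

The main tool is the following lemma, which is proved in appendix \ref{lemapp}. For product sets a bound of this kind is the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}. The lemma extends it to all relations of bounded capacity.

\begin{lem}
\label{key}
Let $\Omega$ be a finite probability space, and let $\{\phi_y\colon y\in\Omega^j\}$ be a class of functions $\Omega^j\to[0,1]$ with exponent $d$. Draw $y$ and $w$ independently from the product measure on $\Omega^j$. Form $w'$ from $w$ by replacing each $w_i$ by $y_i$, independently with probability $1/2$. If $\E\phi_y(w)\ge\theta>0$, then
\[
\E\phi_y(w')\ge\left(\frac{\theta}{2j}\right)^{K_1d}.
\]
\end{lem}

A second lemma passes from $\R^D$ to a finite group.

\begin{lem}
\label{wrap}
Fix a distribution of labelled offsets $(u,y)$, with $u\in\tau\Z^D$ and $\|u\|_\infty\le\tau R$ for an integer $R\ge1$. Put $q=24DR$. Let $Q$ be the environment whose tasks have examples $(t+u,y)$, with $t$ uniform on the box $\tau\{0,\dots,q-1\}^D$. Let $Q'$ be the same environment when the box is identified with $\Z_q^D$ and addition is modulo $q$. If $f'$ is the restriction of $f$ to the box, then $E^*_\G(f',Q')\le E^*_\G(f,Q)+1/12$.
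\end{lem}
\begin{proof}
The two tasks indexed by $t$ coincide unless some $t+u$ leaves the box. This happens for at most a fraction $2DR/q$ of the $t$.
\end{proof}

\subsection{Proof of theorem \ref{thm1} and of \eqref{lp}}
\label{pf1}

Given a positive example $x_1$, accept $x$ if every coordinate of $x-x_1$ lies in $\{-1,0,1\}$. All positive examples pass. For a negative example one coordinate is $2$ or $3$, so it fails.

For the lower bound work in $\Z_q^D$, for any $q$. Choose any $h_t\in\G\circ f$ for each $t$. Let $t\in\Z_q^D$, $u\in\{0,1\}^D$ and $i\in\{1,\dots,D\}$ be independent and uniform. For $s\in\Z_q$, let $u^{i\to s}$ be $u$ with its $i$th coordinate replaced by $s$, and put
\[
\psi(s)=\E\,h_t(t+u^{i\to s}).
\]
The $\ep_i=2u_i-1$ are independent random signs, and $z=t+u$ is independent of them. Writing $e_i$ for the $i$th unit vector,
\[
\frac{\psi(s+1)-\psi(s)}2=\E\,\ep_i\,h_t(t+u+se_i)
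=\E_z\E_u\frac1D\sum_{i=1}^D\ep_i\,h_{z-u}(z+se_i).
\]
For fixed $z$ the $D$ points $z+se_i$ do not depend on the signs. The signs are symmetric, so
\begin{equation}
\label{step}
|\psi(s+1)-\psi(s)|\le2\Rad_D(\G).
\end{equation}
If negative examples have the chosen coordinate replaced by $L$, the average loss of the $h_t$ is
\begin{equation}
\label{loss}
\frac12-\frac12\left(\frac{\psi(0)+\psi(1)}2-\psi(L)\right).
\end{equation}
In $\Z_5$ the element $L=3$ is two steps from both $0$ and $1$. So \eqref{loss} is at least $\frac12-2\Rad_D(\G)$. Together with \eqref{dudley} this proves the theorem.

For \eqref{lp}, use the same offsets on the lattice $\tau\Z^D$, with $\tau=2D^{-1/p}$ and $L=\lceil C/\tau+1/2\rceil\le2CD^{1/p}$. These are template tasks with gap $C$ and templates $t+(\tau/2,\dots,\tau/2)$. If the true loss is at most $1/3$, then lemma \ref{wrap}, \eqref{step} and \eqref{loss} give $\frac5{12}\ge\frac12-L\,\Rad_D(\G)$. Now apply \eqref{dudley}. \qed

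\subsection{Proof of theorem \ref{thm2}}
\label{pf2}

The plan is to choose a good hypothesis for each task at random, in a way that changes little when the task is disturbed. The choice is the exponential mechanism \cite{MT}. Its stability is measured by conditional mutual information \cite{SZ}, and converted to Hellinger distance as in \cite{BJKS,AJP}. The new step is the use of lemma \ref{key} to bound that information.

\paragraph{Choosing a hypothesis.}
For each $t\in X$ pick $h_t\in\G\circ f$ whose loss on task $t$ is within $\gamma/4$ of the infimum. Put
\[
F_t(x)=\E\,[h_t(x+S)-h_t(x+S+v)].
\]
The loss of $h_t$ on task $x$ is $(1-F_t(x))/2$. Hence $\E_xF_x(x)\ge3\gamma/2$ for uniform $x$, and in particular $|X|\ge2$. Put $\beta=(2/\gamma)\ln|X|>1$, and define a probability measure on $X$ by
\[
\pi_x(t)=\frac{\exp(\beta F_t(x))}{\sum_{t'}\exp(\beta F_{t'}(x))}.
\]
The logarithm of the denominator is at least $\beta F_x(x)$. It also equals $\beta\sum_t\pi_x(t)F_t(x)$ plus the entropy of $\pi_x$, which is at most $\ln|X|$. Therefore
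\begin{equation}
\label{score}
\E_x\sum_t\pi_x(t)F_t(x)\ge\gamma.
\end{equation}

\paragraph{Clustering the hypotheses.}
Define
\[
H_{t,t'}(x)=\tfrac12|h_t-h_{t'}|(x)+\tfrac12\E_v|h_t-h_{t'}|(x+v).
\]
For a measure $P$ on $X$ write $\tilde P=(P+P*\nu)/2$. An $\ep/2$-cover of $\{h_t\}$ in $L^1(\tilde P)$ gives, by taking pairs of centres, an $\ep$-cover of $\{H_{t,t'}\}$ in $L^1(P)$. As $(4/\ep)^{2d}\le(2/\ep)^{4d}$, the class $\{H_{t,t'}\}$ has exponent $4d$. Put
\[
\delta=\frac{(2j\beta)^{-4K_1d}}{4(j+1)}.
\]
For each $P$, use a $\delta$-cover in $L^1(\tilde P)$ to fix a partition of the indices $t$ into at most $(2/\delta)^d$ non-empty cells, such that $\int H_{t,t'}\,dP\le2\delta$ whenever $t$ and $t'$ share a cell.

For $x\in X$ and $y\in X^j$, let $P_{x,y}$ be the law of
\[
x+\sum_{i\in I}y_i+w_1+\dots+w_k.
\]
Here $I$ is a uniform subset of $\{1,\dots,j\}$, $k$ is uniform on $\{0,\dots,j\}$, each $w_i$ has law $\mu*\mu$, and all are independent. Let $\omega(x,y)$ be the largest value of $|F_t(x)-F_{t'}(x)|$ over pairs $t,t'$ that share a cell of the partition for $P_{x,y}$. The claim is that, for every $x$,
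\begin{equation}
\label{osc}
\E\,\omega(x,y)\le2/\beta\qquad\text{when }y\sim(\mu*\mu)^j.
\end{equation}

To see this, take a pair $t,t'$ attaining $\omega(x,y)$, and set $\phi_y(w)=H_{t,t'}(x+w_1+\dots+w_j)$. The class $\{\phi_y\}$ has exponent $4d$. Since $w_1+\dots+w_j$ has the law of $S$, it follows that $\omega(x,y)\le2\E_w\phi_y(w)$. With $w'$ as in lemma \ref{key}, the law of $x+w'_1+\dots+w'_j$ given $y$ is at most $(j+1)P_{x,y}$, because it corresponds to the event $k=j-|I|$. Hence
\[
\E\phi_y(w')\le2(j+1)\delta<(2j\beta)^{-4K_1d}.
\]
Lemma \ref{key} now forces $\E\phi_y(w)<1/\beta$, which proves \eqref{osc}.

\paragraph{Bounding the information.}
Let $z\in X$ and $\sigma\in\{0,1\}^j$ be uniform, and let $u_{i,0},u_{i,1}\sim\mu$ for $1\le i\le j$, all independently. Write $\Gamma$ for the collection consisting of $z$ and all the $u$'s. Put
\[
x=z+\sum_iu_{i,\sigma_i},\qquad y_i=u_{i,1-\sigma_i}-u_{i,\sigma_i},
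\]
and draw $T\sim\pi_x$. Then $x$ is uniform and independent of $y$, and $y\sim(\mu*\mu)^j$.

Adding $\sum_{i\in I}y_i$ to $x$ amounts to flipping the bits of $\sigma$ in $I$. So $P_{x,y}$ and its partition depend on $\Gamma$ only. Suppose the partition has $N$ cells, and let $A(t)$ be the cell containing $t$. Keeping only the terms $t'\in A(t)$ in the denominator of $\pi_x$ gives
\[
\pi_x(t)\le\frac{\exp(\beta\omega(x,y))}{|A(t)|}=N\exp(\beta\omega(x,y))\,\pi^\Gamma(t),
\]
where $\pi^\Gamma(t)=1/(N|A(t)|)$ is a probability measure depending on $\Gamma$ only. By \eqref{osc},
\[
I(T;\sigma\mid\Gamma)\le\E\,\mathrm{KL}(\pi_x\|\pi^\Gamma)\le d\ln(2/\delta)+2=:s,
\]
and $s\le Kd^2\ln(2j\beta)$.

The bits $\sigma_i$ are independent given $\Gamma$ and play symmetric roles, so $I(T;\sigma_1\mid\Gamma)\le s/j$. The pairs $(u_{i,0},u_{i,1})$ with $i\ge2$ are independent of $(\sigma_1,z,u_{1,0},u_{1,1})$, so also
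\begin{equation}
\label{info}
I(T;\sigma_1\mid z,u_{1,0},u_{1,1})\le s/j.
\end{equation}

Let $S'$ be a sum of $j-1$ independent draws from $\mu$. Put $\bar\pi_z=\E\,\pi_{z+S'}$ and $\Phi(z)=\sqrt{\bar\pi_z}$, a unit vector in $\R^X$. Given $(z,u_{1,0},u_{1,1},\sigma_1)$, the law of $T$ is $\bar\pi_{z+u_{1,\sigma_1}}$. For probability vectors $p_0,p_1$ with mean $p$, the inequality $\mathrm{KL}(p_i\|p)\ge\|\sqrt{p_i}-\sqrt p\|^2$ implies
\[
\tfrac12\mathrm{KL}(p_0\|p)+\tfrac12\mathrm{KL}(p_1\|p)\ge\tfrac14\|\sqrt{p_0}-\sqrt{p_1}\|^2.
\]
So \eqref{info} gives
\begin{equation}
\label{near}
\E\|\Phi(z+u_{1,0})-\Phi(z+u_{1,1})\|^2\le4s/j.
\end{equation}

\paragraph{Finding the character.}
Let $S''$ be a sum of $j+1$ further draws from $\mu$, and put $r_t(z)=\E\,h_t(z+S'')\in[0,1]$. The point $z+S'$ is uniform and independent of $S''-S'$, which has the law of $S$. Substituting these for $x$ and $S$ in \eqref{score}, and then using the uniformity of $z$,
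\[
\gamma\le\E\sum_t\bar\pi_z(t)\bigl(r_t(z)-r_t(z+v)\bigr)
=\E\sum_t\bigl(\bar\pi_{z+v}(t)-\bar\pi_z(t)\bigr)r_t(z+v).
\]
The last sum is at most $\frac12\|\bar\pi_{z+v}-\bar\pi_z\|_1\le\|\Phi(z+v)-\Phi(z)\|$. Hence
\begin{equation}
\label{far}
\E\|\Phi(z+v)-\Phi(z)\|^2\ge\gamma^2.
\end{equation}

Expand $\Phi(z)=\sum_\chi\hat\Phi(\chi)\chi(z)$. The weights $p(\chi)=\|\hat\Phi(\chi)\|^2$ sum to one. By Parseval's identity, \eqref{near} and \eqref{far} say that
\[
\sum_\chi p(\chi)\bigl(1-\hat\mu(\chi)^2\bigr)\le\frac{2s}j,\qquad
\sum_\chi p(\chi)\bigl(1-\re\hat\nu(\chi)\bigr)\ge\frac{\gamma^2}2.
\]
So some $\chi$ satisfies
\[
1-\re\hat\nu(\chi)\ge\frac{\gamma^2}4+\frac{\gamma^2j}{8s}\bigl(1-\hat\mu(\chi)^2\bigr),
\]
which gives both assertions. \qed

\subsection{Proof of theorem \ref{thm3}}
\label{pf3}

By Auerbach's lemma, coordinates can be chosen so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. Put
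\[
\eta=2^{-14},\qquad j=\lceil K_2d^2\ln(CdD)\rceil,\qquad\tau=\frac1{4jD}.
\]
Let $[x]$ be the coordinatewise rounding of $x$ to $\tau\Z^D$, so that $\|x-[x]\|\le1/(8j)$. Define two finite non-empty sets,
\[
A=\{u\in\tau\Z^D\colon\|u\|\le1/(2j)\},\qquad
B=\{v\in\tau\Z^D\colon C+1\le\|v\|\le C+3\}.
\]

\paragraph{One sinusoid for each environment.}
Take any distributions $\mu_0$ on $A$ and $\nu$ on $B$. Let $\mu$ give $0$ with probability $1/2$, and otherwise a draw from $\mu_0$ with a random sign. A sum $S$ of $2j$ draws from $\mu$ satisfies $\|S\|\le1$ and $C\le\|S+v\|\le C+4$. So the offsets $(S,1)$ and $(S+v,0)$ define template tasks with gap $C$.

Apply lemma \ref{wrap} with $R=\lceil(C+4)/\tau\rceil$. It shows that $Q(\mu,\nu,j)$ on $\Z_q^D$ satisfies the hypothesis of theorem \ref{thm2} with $\gamma=1/12$. The characters of this group are the maps $u\mapsto\exp(i\xi\cdot u)$, where $\xi$ ranges over a finite set $\Xi$ that does not depend on $\mu_0$ or $\nu$. As $0\le\hat\mu\le1$,
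\[
1-\hat\mu^2\ge1-\hat\mu=\tfrac12\E_{\mu_0}(1-\cos\xi\cdot u).
\]
The logarithm in theorem \ref{thm2} is $O(\ln(jCD))$. Hence, if $K_2$ is large enough, some $\xi\in\Xi$ satisfies
\begin{equation}
\label{one}
\E_{\mu_0}(1-\cos\xi\cdot u)\le\eta\,\E_\nu(1-\cos\xi\cdot v),\qquad\E_\nu(1-\cos\xi\cdot v)>0.
\end{equation}

\paragraph{One mixture for all environments.}
Consider the finite game in which one player picks $\xi\in\Xi$, the other picks $(u,v)\in A\times B$, and the first receives
\[
2\eta(1-\cos\xi\cdot v)-(1-\cos\xi\cdot u).
\]
By \eqref{one}, every mixed strategy of the second player has a reply with positive payoff. By the minimax theorem, the first player has a mixed strategy $\lambda$ whose payoff is positive against every $(u,v)$. After multiplying $\lambda$ by a positive constant, the function $\Psi(z)=\sum_\xi\lambda(\xi)(1-\cos\xi\cdot z)$ satisfies
\[
\Psi\le2\eta\ \text{ on }A,\qquad\Psi\ge1\ \text{ on }B.
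\]
Since $1-\cos\alpha=\frac12|1-e^{i\alpha}|^2$, the even function $\sqrt\Psi$ is subadditive.

\paragraph{The random bit.}
The construction is a variant of random Fourier features \cite{RR}. Let $\zeta$ be the sum, with independent random signs, of the points of a Poisson process on $\Xi$ with intensity $\lambda$. Then $\E\cos\zeta\cdot z=\exp(-\Psi(z))$. Independently, let $s\in[0,1]$ and $\vartheta\in[0,2\pi]$ be uniform, and put
\[
b_0(x)=\sgn\cos(\zeta\cdot[sx]+\vartheta).
\]
A uniform phase separates two points at angle $\alpha\in[0,\pi]$ with probability $\alpha/\pi$, and $(1-\cos\alpha)/\pi\le\alpha/\pi\le\sin(\alpha/2)$. So for a random phase difference $\alpha$,
\begin{equation}
\label{angle}
\frac1\pi\E(1-\cos\alpha)\le\Pr\{\text{the signs differ}\}\le\sqrt{\tfrac12\E(1-\cos\alpha)}.
\end{equation}

Fix $x,x'$ and write $z(s)=[sx]-[sx']$. If $\|x-x'\|\le1/(4j)$ then $z(s)\in A$ for all $s$. The signs then differ with probability at most $\sqrt\eta=1/128$.

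Suppose instead that $\|x-x'\|\ge2(C+2)$, and put $s_0=(C+2)/\|x-x'\|\le1/2$. For $s\le1/2$ the vector $z(s+s_0)-z(s)$ is within distance $1$ of $s_0(x-x')$, so it lies in $B$. By subadditivity, one of $\Psi(z(s))$ and $\Psi(z(s+s_0))$ is at least $1/4$. Thus $\Psi(z(s))\ge1/4$ on a subset of $[0,1]$ of measure at least $1/4$. The signs then differ with probability at least $(1-e^{-1/4})/(4\pi)>1/64$.

The function $b(x)=b_0(x/(4j))$ therefore satisfies \eqref{bit}, since $8j(C+2)\le C'$ for a suitable $K$.

Finally, for the task with template $t$, let the output function accept when $f(x)$ and $f(t)$ differ in at most $3k/256$ places. This is a linear threshold function of $f(x)$. By Hoeffding's inequality it misclassifies any given example with probability at most $\exp(-2k/256^2)\le\ep$ over $f$. Averaging over examples and tasks completes the proof. \qed

\subsection{Proof of corollary \ref{cor}}
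\label{pfcor}

The following theorem is proved in \cite{AKR}. Suppose a finite-dimensional normed space has a random map into $\{0,1\}^s$ such that, from the images of any $x$ and $x'$, one can decide with probability $2/3$ whether $\|x-x'\|\le1$ or $\|x-x'\|>C'$. Then for $0<\ep<1/3$ the space embeds linearly into $\ell_{1-\ep}$ with distortion $O(sC'/\ep)$. A constant number of copies of the bit in \eqref{bit} form such a map, and $\ep=1/4$ gives the first inequality.

The converse is the usual argument with stable laws \cite{Ind}. Take a linear $T$ with $\|x\|/(2\Delta)\le\|Tx\|_{3/4}\le\|x\|$. There is a stable random vector $\zeta$ with
\[
\E\cos\zeta\cdot x=\exp\bigl(-2^{-13}\|Tx\|_{3/4}^{3/4}\bigr).
\]
By \eqref{angle}, the bit $\sgn\cos(\zeta\cdot x+\vartheta)$ satisfies \eqref{bit} with $C'=2^{19}\Delta$. The last paragraph of the preceding proof then gives true loss $1/3$ with a constant $k$, using at most $2^k$ output functions. \qed

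\section{Reverse hypercontractivity under bounded capacity}
\label{lemapp}

This appendix proves lemma \ref{key}. A coupling of $y$ and $w$ is built one coordinate at a time, in the manner of Marton \cite{Mar}. Before $w_i$ is chosen, a noisy message announces how $\phi_y$ would respond to each possible value. The coordinate $w_i$ is then correlated with $y_i$ but kept independent of the messages, which nearly preserves the mean of $\phi_y(w)$. Bounded capacity ensures that the messages reveal little about $y$, so the coupling is close to the law of $(y,w')$.

\subsection{Uniform alphabets}

First let $\Omega=\{1,\dots,r\}$ carry the uniform measure, and write $\langle\cdot\rangle$ for the mean over $\Omega$. For $\phi\colon\Omega^j\to[0,1]$, let $A_i(\phi,w)\in\R^r$ be the vector whose $a$th entry is the mean of $\phi$ over all strings that begin with $(w_1,\dots,w_{i-1},a)$. It depends only on the first $i-1$ coordinates of $w$. Put $\eta=\theta/(4jr)$, and let
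\[
\lambda(\zeta)=(2\eta)^{-r}\exp(-\|\zeta\|_1/\eta)
\]
be the Laplace density on $\R^r$.

\paragraph{The coupling.}
Draw $y$ uniformly. Then carry out the following steps for $i=1,\dots,j$.
\begin{enumerate}
\item Put $M_i=A_i(\phi_y,w)+\zeta_i$, where $\zeta_i\sim\lambda$ is drawn afresh.
\item Let $\F_i$ be the $\sigma$-algebra generated by $M_1,\dots,M_i$ and by $(y_k,b_k,w_k)$ for $k<i$. Put
\[
\rho_i(a)=r\Pr\{y_i=a\mid\F_i\},\qquad n_i=(1-\rho_i)_+,\qquad g_i=\frac{1+n_i}{1+\langle n_i\rangle}.
\]
Note that $\rho_i>0$, because $\lambda>0$.
\item With probability $\frac12\min(1,1/\rho_i(y_i))$, put $b_i=1$ and $w_i=y_i$. Otherwise put $b_i=0$, and draw $w_i=a$ with probability $g_i(a)/r$.
\end{enumerate}
Write $\kappa_i(b_i,w_i\mid y_i)$ for the probabilities in step 3. Expectation and probability in this process are denoted by $\E_*$ and $\Pr_*$. Whatever the history, and for each value of $w_i$,
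\begin{equation}
\label{unif}
\sum_{y_i,b_i}\frac{\rho_i(y_i)}r\,\kappa_i(b_i,w_i\mid y_i)
=\frac{1-n_i(w_i)}{2r}+\frac{1+\langle n_i\rangle}2\cdot\frac{g_i(w_i)}r=\frac1r.
\end{equation}
Thus $w_i$ is uniform given $\F_i$.

\paragraph{The mean is nearly preserved.}
Abbreviate $A_i(\phi_y,w)$ to $A_i$. By \eqref{unif}, $\E_*M_i(w_i)=\E_*\langle M_i\rangle=\E_*\langle A_i\rangle$. Hence
\[
\E_*A_i(w_i)\ge\E_*\langle A_i\rangle-\E\|\zeta_i\|_1=\E_*\langle A_i\rangle-r\eta.
\]
Also $\E_*\langle A_1\rangle\ge\theta$, $\langle A_{i+1}\rangle=A_i(w_i)$ and $A_j(w_j)=\phi_y(w)$. Therefore
\begin{equation}
\label{mean}
\E_*\phi_y(w)\ge\theta-jr\eta=3\theta/4.
\end{equation}

\paragraph{The messages reveal little.}
Put $R=\prod_i\rho_i(y_i)$ and $N=(8j^2r^2/\theta)^d$. The claim is that
\begin{equation}
\label{Rbound}
\E_*R\le3N.
\end{equation}

Fix $w$. The $jr$ entries of $A_1(\phi,w),\dots,A_j(\phi,w)$ are means of $\phi$ under $jr$ probability measures. Cover $\{\phi_y\}$ to within $\eta/(jr)$ in $L^1$ of the average of those measures. This gives a set $\mathcal N_w$ of at most $N$ functions such that every $y$ has a $\phi\in\mathcal N_w$ with
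\[
\sum_i\|A_i(\phi_y,w)-A_i(\phi,w)\|_1\le\eta.
\]
By the form of $\lambda$, for all $y$ and $M$,
\begin{equation}
\label{dom}
\prod_i\lambda\bigl(M_i-A_i(\phi_y,w)\bigr)\le3\sum_{\phi\in\mathcal N_w}\prod_i\lambda\bigl(M_i-A_i(\phi,w)\bigr)=:G(M,w).
\end{equation}
The function $G$ does not involve $y$, and $\int G(M,w)\,dM\le3N$.

The joint density of $(y,M,b,w)$ is
\begin{equation}
\label{dens}
r^{-j}\prod_i\lambda\bigl(M_i-A_i(\phi_y,w)\bigr)\prod_i\kappa_i(b_i,w_i\mid y_i).
\end{equation}
Multiplying by $R$ and using \eqref{dom},
\[
\E_*R\le\sum_w\int G(M,w)\left[\sum_{y,b}\prod_i\frac{\rho_i(y_i)}r\,\kappa_i(b_i,w_i\mid y_i)\right]dM.
\]
For fixed $M$ and $w$, the $i$th factor in the bracket involves only those $(y_k,b_k)$ with $k\le i$. Summing over $(y_j,b_j)$ first, then over $(y_{j-1},b_{j-1})$, and so on, \eqref{unif} shows that the bracket equals $r^{-j}$. This proves \eqref{Rbound}.

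\paragraph{The coupling is close to the law of $(y,w')$.}
Let $\kappa$ be the rule of step 3 when $\rho_i\equiv1$. It copies $y_i$ with probability $1/2$ and otherwise draws uniformly. Put $\ell_i=\kappa_i/\kappa$, evaluated at $(b_i,w_i\mid y_i)$, and $L=\prod_i\ell_i$. Dividing \eqref{dens} by $L$ and integrating out $M$ shows that
\begin{equation}
\label{change}
\E\phi_y(w')=\E_*[\phi_y(w)/L].
\end{equation}

Put $a_i=(1-1/\rho_i)_+$ and $J_i=\langle(\sqrt{\rho_i}-1)^2\rangle$. Then $\ell_i=1-a_i(y_i)$ if $b_i=1$, and $\ell_i=(1+a_i(y_i))g_i(w_i)$ if $b_i=0$. Since $1\le\langle g_i^2\rangle\le1+\langle n_i^2\rangle$,
\begin{align*}
\E_*[\ell_i\mid\F_i,y_i]
&=\tfrac12(1-a_i(y_i))^2+\tfrac12(1+a_i(y_i))^2\langle g_i^2\rangle\\
&\le1+a_i(y_i)^2+2\langle n_i^2\rangle.
\end{align*}
For $\rho\ge1$ one has $(\rho-1)^2/\rho\le4(\sqrt\rho-1)^2$, and for $\rho\le1$ one has $(1-\rho)^2\le4(\sqrt\rho-1)^2$. Hence
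\[
\E_*[\ell_i\mid\F_i]\le1+8J_i,\qquad
\E_*[\rho_i(y_i)^{-1/2}\mid\F_i]=\langle\sqrt{\rho_i}\rangle=1-J_i/2.
\]
By H\"older's inequality,
\[
\E_*\bigl[\ell_i^{1/17}\rho_i(y_i)^{-8/17}\mid\F_i\bigr]\le(1+8J_i)^{1/17}(1-J_i/2)^{16/17}\le1.
\]
The factors with index less than $i$ are $\F_i$-measurable, so $\E_*(L/R^8)^{1/17}\le1$. H\"older's inequality and \eqref{Rbound} now give
\[
\E_*L^{1/25}\le\bigl(\E_*(L/R^8)^{1/17}\bigr)^{17/25}(\E_*R)^{8/25}\le(3N)^{8/25}.
\]

Put $L_0=(3N)^8(4/\theta)^{25}$. By Markov's inequality $\Pr_*\{L>L_0\}\le\theta/4$. With \eqref{mean} and \eqref{change} this yields
\begin{equation}
\label{uniformcase}
\E\phi_y(w')\ge\frac{\theta}{2L_0}\ge\left(\frac\theta{2jr}\right)^{Kd}.
\end{equation}

\subsection{General alphabets}

Let $\Omega$ be arbitrary and put $r=2j$. Draw a table $(o_{i,a})$, for $i\le j$ and $a\le r$, of independent samples from $\Omega$. For $a\in\{1,\dots,r\}^j$ write $o_a=(o_{1,a_1},\dots,o_{j,a_j})$, and put $\tilde\phi_a(b)=\phi_{o_a}(o_b)$. For each table the class $\{\tilde\phi_a\}$ has exponent $d$.

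Let $a$ and $b$ be independent and uniform. With probability at least $1/2$ they differ in every coordinate, and then $(o_a,o_b)$ has the law of $(y,w)$. So $\E\tilde\phi_a(b)\ge\theta/2$. It follows that, with probability at least $\theta/4$ over the table, the conditional mean of $\tilde\phi_a(b)$ is at least $\theta/4$. Form $b'$ from $b$ and $a$ as in the lemma. Applying \eqref{uniformcase} to these tables,
\[
\E\tilde\phi_a(b')\ge\frac\theta4\left(\frac\theta{16j^2}\right)^{Kd}.
\]

Independently in each coordinate, $b'_i=a_i$ with probability $\frac12(1+1/r)$, and otherwise $o_{i,b'_i}$ is a fresh sample. So the law of $(o_a,o_{b'})$ is at most $(1+1/r)^j\le2$ times the law of $(y,w')$. Hence $\E\phi_y(w')\ge\frac12\E\tilde\phi_a(b')$. Since $\theta/(2j)\le1/2$ and $d\ge1$, this is at least $(\theta/2j)^{K_1d}$ for an absolute constant $K_1$. \qed

\begin{thebibliography}{99}

\bibitem{ABB} M.~Aliakbarpour, K.~Bairaktari, G.~Brown, A.~Smith, N.~Srebro, and J.~Ullman. Metalearning with very few samples per task. In {\em COLT}, 2024.

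\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In {\em FOCS}, 2021.

\bibitem{AJP} A.~Andoni, T.~S. Jayram, and M.~P\u{a}tra\c{s}cu. Lower bounds for edit distance and product metrics via Poincar\'e-type inequalities. In {\em SODA}, 2010.

\bibitem{AKR} A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn. Sketching and embedding are equivalent for norms. {\em SIAM J. Comput.}, 47:890--916, 2018.

\bibitem{AV} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. {\em Mach. Learn.}, 63:161--182, 2006.

\bibitem{ALMW} Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine. Margin in abstract spaces. Preprint, 2026.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. {\em J. Comput. Syst. Sci.}, 68:702--732, 2004.

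\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\em J. Mach. Learn. Res.}, 20, 2019.

\bibitem{B95} J.~Baxter. Learning internal representations. In {\em COLT}, 1995. arXiv:1911.05781.

\bibitem{B00} J.~Baxter. A model of inductive bias learning. {\em J. Artif. Intell. Res.}, 12:149--198, 2000.

\bibitem{BI} G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. {\em Theoret. Comput. Sci.}, 86:377--389, 1991.

\bibitem{BKT} R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

\bibitem{Dud} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. {\em J. Funct. Anal.}, 1:290--330, 1967.

\bibitem{H95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\em J. Combin. Theory Ser. A}, 69:217--232, 1995.

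\bibitem{Ind} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. {\em J. ACM}, 53:307--323, 2006.

\bibitem{IW} P.~Indyk and D.~Woodruff. Optimal approximations of the frequency moments of data streams. In {\em STOC}, 2005.

\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. {\em Comput. Complexity}, 8:21--49, 1999.

\bibitem{Mar} K.~Marton. A simple proof of the blowing-up lemma. {\em IEEE Trans. Inform. Theory}, 32:445--446, 1986.

\bibitem{MPR} A.~Maurer, M.~Pontil, and B.~Romera-Paredes. The benefit of multitask representation learning. {\em J. Mach. Learn. Res.}, 17, 2016.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In {\em FOCS}, 2007.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. {\em Geom. Funct. Anal.}, 23:1062--1097, 2013.

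\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In {\em NIPS}, 2007.

\bibitem{SZ} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In {\em COLT}, 2020.

\end{thebibliography}
\end{document}
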